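\documentclass[letterpaper,twocolumn,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A Short Proof of the Convergence Theorem for
State-Inclusive Logistic Liftings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-dimensional Koopman model requires observables whose time derivatives can be approximated in terms of the observables themselves. Johnson and Yeung proposed such an approximation for products of logistic functions. They showed that, off finitely many hyperplanes, its error tends to zero as the logistic functions become steep. Their argument and its later refinement both rest on a limit for the product of two dictionary functions. In this paper we prove the theorem in a few lines without that step: the derivative and its approximation are each dominated by a weighted sum of slopes of scalar logistic functions. The proof has no case distinctions, requires no ordering of the centers, and gives an explicit exponential rate and a global error bound. A scalar example shows that both bounds are sharp up to constant factors.
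\end{abstract}

\section{Introduction}
The Koopman operator describes a nonlinear system through the linear evolution of functions of its state \cite{koopman,mezic}. Since this operator acts on an infinite-dimensional space, methods such as extended dynamic mode decomposition \cite{edmd} work with a finite dictionary of observables. The dictionary may be prescribed or learned by a neural network \cite{deep}. In either case, its usefulness depends on how nearly it is closed under differentiation along the flow.

Johnson and Yeung \cite{JY} studied this question for state-inclusive logistic lifting (SILL) dictionaries. Their main theorem \cite[Sec.~V-A]{JY} states that the error in a particular approximation of the derivative vanishes as a steepness parameter $\alpha$ tends to infinity. Their proof assumes that the centers of the dictionary functions are totally ordered. It expands the derivative into products of two dictionary functions and writes the error in each product as a rational function of exponentials. It then computes limits in three sign cases and recombines the coordinates.

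Johnson, Balakrishnan and Yeung returned to the result in \cite{JBY,JBY1}, where it is stated with an exponential rate. They first give a convergence theorem for products (Theorem~1 in both papers) and derive the statement about derivatives from it (Corollary~1 in both).

We show that the analysis of products can be omitted altogether. Each term of the derivative, and each term of its approximation, already contains a factor $1-p$, where $p$ is a scalar logistic function. It also contains a factor that is at most $p$. The theorem follows because $p(1-p)$ is exponentially small away from the center of $p$.

The dictionary, the approximation and the convergence statement are due to \cite{JY}. The decay of $p(1-p)$ is standard. The closest earlier use of it that we know is in the proof of \cite[Thm.~1]{JBY2}. There an error term for a different dictionary is shown to vanish because it is a bounded multiple of a radial basis function built from factors $p(1-p)$. Our contribution is the observation that the same decay settles the original SILL theorem directly.

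Section~\ref{sec:problem} recalls the closure problem, and Section~\ref{sec:sill} defines the SILL functions and the approximation. Section~\ref{sec:error} proves the theorem and the error bounds. Section~\ref{sec:example} tests their sharpness on an example.

\section{The Koopman Generator and the Closure Problem}\label{sec:problem}
Let $x\in\R^n$ evolve according to
\begin{equation}
\dot x=f(x),
\end{equation}
with $f$ continuously differentiable. The Koopman generator sends a smooth observable $g$ to its derivative along trajectories,
\begin{equation}\label{eq:generator}
\dot g(x)=\sum_{i=1}^n\frac{\partial g}{\partial x_i}(x)f_i(x).
\end{equation}
The closure problem asks for a finite vector of observables $\psi$ and a matrix $K$ such that $\dot\psi-K\psi$ is small. The vector $\psi$ is called \emph{state inclusive} if $x_1,\dots,x_n$ are among its entries.

\section{SILL Functions and Their Approximate Derivatives}\label{sec:sill}
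For a steepness $\alpha>0$ and a center $v=(\mu_1,\dots,\mu_n)$, the scalar and conjunctive logistic functions are
\begin{equation}
\lambda_\mu(s)=\frac1{1+e^{-\alpha(s-\mu)}},\quad
\Lambda_v(x)=\prod_{i=1}^n\lambda_{\mu_i}(x_i).
\end{equation}
Fix arbitrary centers $v_l=(\mu^l_1,\dots,\mu^l_n)$, $l=1,\dots,N_L$. The SILL dictionary is $\psi=(1,x,\Lambda)$, where $\Lambda=(\Lambda_{v_1},\dots,\Lambda_{v_{N_L}})$.

Given $l$ and $x$, we abbreviate
\[
p_i=\lambda_{\mu^l_i}(x_i)\in(0,1).
\]
Since $\lambda_\mu'=\alpha(1-\lambda_\mu)\lambda_\mu$, equation \eqref{eq:generator} gives
\begin{equation}\label{eq:derivative}
\dot\Lambda_{v_l}(x)=\sum_{i=1}^n\alpha(1-p_i)f_i(x)\Lambda_{v_l}(x).
\end{equation}
In \cite{JY} the vector field is modeled, with constant real weights $w_{ik}$, as
\begin{equation}\label{eq:model}
f_i(x)=\sum_{k=1}^{N_L}w_{ik}\Lambda_{v_k}(x),
\end{equation}
and \eqref{eq:derivative} is approximated by
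\begin{equation}\label{eq:approx}
A_l(x)=\sum_{i=1}^n\sum_{k=1}^{N_L}
\alpha(1-p_i)w_{ik}\Lambda_{v_{\max}(l,k)}(x).
\end{equation}
Here $v_{\max}(l,k)$ is the coordinatewise maximum of $v_l$ and $v_k$. We write
\[
E_l=\dot\Lambda_{v_l}-A_l,\qquad W_i=\sum_{k=1}^{N_L}|w_{ik}|.
\]
The field \eqref{eq:model} depends on $\alpha$. We need only the following property of it.

\begin{assumption}\label{as:bounded}
At the point $x$ under consideration, there are numbers $F_1,\dots,F_n$ such that $|f_i(x)|\le F_i$ for all $i$ and all $\alpha>0$.
\end{assumption}

If \eqref{eq:model} holds exactly, take $F_i=W_i$. If instead $f$ is a fixed vector field that \eqref{eq:model} only approximates, take $F_i=|f_i(x)|$. The assumption is thus automatic in both settings of \cite{JY}.

\section{Convergence and Error Estimates}\label{sec:error}
We first prove the convergence theorem. The two subsections after it are supplements, and the proof does not depend on them.

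\subsection{Convergence in the Steepness Parameter}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:bounded}, for every $l$ and every $\alpha>0$,
\begin{equation}\label{eq:main}
|E_l(x)|\le\sum_{i=1}^n(F_i+W_i)\,\alpha e^{-\alpha|x_i-\mu^l_i|}.
\end{equation}
In particular, if $x_i\ne\mu^l_i$ for all $i$, then $E_l(x)\to0$ exponentially as $\alpha\to\infty$.
\end{theorem}

\begin{proof}
A conjunctive logistic function is at most its $i$th factor, and that factor decreases as its center increases. Hence $\Lambda_{v_l}(x)$ and $\Lambda_{v_{\max}(l,k)}(x)$ both lie in $[0,p_i]$, for every $i$. Inserting this in \eqref{eq:derivative} and \eqref{eq:approx} gives
\begin{equation}\label{eq:domination}
|\dot\Lambda_{v_l}(x)|+|A_l(x)|
\le\sum_{i=1}^n(F_i+W_i)\,\alpha p_i(1-p_i).
\end{equation}
The left side is at least $|E_l(x)|$. On the right, with $u=\alpha(x_i-\mu^l_i)$,
\begin{equation}\label{eq:slope}
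p_i(1-p_i)=\frac1{2+e^{u}+e^{-u}}\le e^{-|u|}.
\end{equation}
This proves \eqref{eq:main}.
\end{proof}

If $x_i\neq\mu_i^l$ for all $i$ and $l$, the conclusion holds for every component of $\dot\Lambda$. This is the theorem of \cite{JY}. Under \eqref{eq:model}, the convergence is also uniform on any set at positive distance from the hyperplanes $x_i=\mu^l_i$.

The total order assumed in \cite{JY} has not been used. This matters for rectangular grids of centers, which are closed under $v_{\max}$ but, for $n\ge2$, contain incomparable pairs such as $(0,1)$ and $(1,0)$.

\subsection{A Global Error Bound}
In \cite[Sec.~V-B]{JY}, a global bound is expressed through the roots of a system of polynomial equations. Using $p_i(1-p_i)\le1/4$ in \eqref{eq:domination} gives one in closed form. Under \eqref{eq:model}, for all $x\in\R^n$,
\begin{equation}\label{eq:global}
|E_l(x)|\le\frac\alpha2\sum_{i=1}^nW_i.
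\end{equation}
Along any trajectory and for $t\ge0$, it follows that
\begin{equation}
\int_0^t\sum_{l=1}^{N_L}|E_l(x(\tau))|\,d\tau
\le\frac{t\alpha N_L}2\sum_{i=1}^nW_i.
\end{equation}

\subsection{Products of Dictionary Functions}
The earlier proofs pass through the approximation $\Lambda_{v_l}\Lambda_{v_k}\approx\Lambda_{v_{\max}(l,k)}$, which is of interest in itself. It too follows from \eqref{eq:slope}, again without cases or an ordering of the centers.

\begin{proposition}
For all $l$, $k$, $x$ and $\alpha>0$,
\[
0\le\Lambda_{v_{\max}(l,k)}(x)-\Lambda_{v_l}(x)\Lambda_{v_k}(x)
\le\sum_{i=1}^ne^{-\alpha|x_i-\mu^l_i|}.
\]
\end{proposition}

\begin{proof}
Let $v^+$ and $v^-$ be the coordinatewise maximum and minimum of $v_l$ and $v_k$. Regrouping factors gives $\Lambda_{v_l}\Lambda_{v_k}=\Lambda_{v^+}\Lambda_{v^-}$, so the difference in question equals $\Lambda_{v^+}(1-\Lambda_{v^-})\ge0$. Since $\Lambda_{v^+}\le\Lambda_{v_l}\le\Lambda_{v^-}$, it is at most
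\[
\Lambda_{v_l}(1-\Lambda_{v_l})
\le\Lambda_{v_l}\sum_{i=1}^n(1-p_i)
\le\sum_{i=1}^np_i(1-p_i).
\]
The first inequality uses the telescoping identity $1-\prod_ip_i=\sum_i(1-p_i)\prod_{j<i}p_j$, and the second uses $\Lambda_{v_l}\le p_i$. Now apply \eqref{eq:slope}.
\end{proof}

\section{A Scalar Example}\label{sec:example}
Take $n=N_L=1$, with center $0$ and weight $1$, so that \eqref{eq:model} reads $\dot x=\lambda_0(x)$ and $F_1=W_1=1$. With $p=\lambda_0(x)$, we have $\dot\Lambda_{v_1}=\alpha p^2(1-p)$ and $A_1=\alpha p(1-p)$. Therefore
\begin{equation}
E_1(x)=-\alpha p(1-p)^2.
\end{equation}

For fixed $x<0$, this gives $|E_1(x)|\sim\alpha e^{-\alpha|x|}$ as $\alpha\to\infty$. The bound \eqref{eq:main} is thus asymptotically attained up to a factor of $2$.

At the center, $E_1(0)=-\alpha/8$. Hence the condition $x_i\ne\mu_i^l$ cannot be dropped from Theorem~\ref{thm:main}, and the linear growth in $\alpha$ in \eqref{eq:global} cannot be improved. Moreover, since $dp=\alpha p(1-p)\,dx$,
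\[
\int_{\R}|E_1(x)|\,dx=\int_0^1(1-p)\,dp=\frac12
\]
for every $\alpha$. Increasing the steepness concentrates the error near the center and leaves its integral unchanged.

\section{Conclusions}
The convergence theorem of Johnson and Yeung follows from two elementary facts: a conjunctive logistic function is at most each of its factors, and the slope of a logistic function decays exponentially. The argument applies to arbitrary centers, and it does not require the dictionary to represent the vector field exactly.

The proof also makes the scope of the theorem clear. Off the hyperplanes through the centers, the derivative and its approximation tend to zero separately. Also, as noted in \cite{JBY1}, the coefficients in \eqref{eq:approx} depend on the state, so $A_l$ is not yet a row of a linear model $K\psi$. A guarantee for such a model along trajectories that cross the hyperplanes would require a further analysis near them.

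\end{document}
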